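# Asymptotically minimax weighted least squares estimators for the Parzen tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known limit theorems for least squares estimators of the Parzen tail index $\nu$ require the logarithm of the slowly varying factor of the density-quantile function to be a cosine polynomial. We remove this restriction. We regress the cosine coefficients of order above $p$ of the log-spacings on those of $\log u$, and prove asymptotic normality as $p\to\infty$. Suitable data-dependent weights give the asymptotic variance $4\max(\nu,1-\nu)^2p/n$ for every $\nu>0$. If the cosine series converges exponentially fast, this estimator has mean square error of order $(\log n)/n$ and is asymptotically minimax among all estimators, constant included. We also find the minimax rate under polynomial convergence. In the model of fixed order, we give an estimator whose limiting variance is at most that of every earlier weighted least squares estimator on the same interval.

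## 1. Introduction and main results

The tail of a distribution can be described by the rate at which its density-quantile function vanishes. Let $F$ be an absolutely continuous distribution function with density $f$ and quantile function $Q$, and write $fQ(u)=f(Q(u))$. In the model of Parzen (1979, 2004),
$$\lambda(u):=\log fQ(u)=\nu\log u+\ell(u),\tag{1}$$
where $e^{\ell}$ is slowly varying at zero and $\nu>0$ is the left tail index. We treat only the left tail, since a change of sign gives the right one.

Holan and McElroy (2010) expanded $\ell$ as
$$\ell(u)=\theta_0+2\sum_{k=1}^\infty\theta_k\cos(2\pi ku),\qquad 0<u\le 1/2,\tag{2}$$
and assumed that the series terminates. They estimated $\nu$ by ordinary least squares, applied to the logarithm of a kernel estimator of $fQ$ on a fixed interval $[a,b]$ with $a>0$. AL-Najafi and Viharos (2020) extended their consistency and asymptotic normality theorems to weighted least squares (WLS). There too the series must terminate, at an order below the fixed order that is fitted, and the best weights are not determined. AL-Najafi, Stachó and Viharos (2021) applied the method to $\log Q$, obtaining asymptotic normality for a fixed order and consistency for a growing one. We know of no limit law or risk bound for such regression estimators when the series (2) is infinite.

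The analogous problem for the memory parameter of a time series has been solved. Moulines and Soulier (1999) and Hurvich and Brodsky (2001) let the number of cosine terms in a log-periodogram regression grow. Iouditsky, Moulines and Soulier (2001) developed the minimax theory, including the rate $\sqrt{(\log n)/n}$ for analytic classes. From this work we take the growing order, the pooling of observations, and the idea of perturbing the model by the high-frequency part of the logarithm. Our regression errors, however, are not asymptotically white, because the order statistics lie at random percentiles. As a result, both the optimal weights and the least favourable perturbation depend on $\nu$.

We put the weights on frequencies instead of percentiles. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$. For a positive integer $p=p_n$ set
$$m=\lceil (n/p)^{1/4}\rceil,\qquad N=\Big\lfloor \frac n{2m}\Big\rfloor,\qquad u_j=\frac{j-1/2}{2N},$$
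$$y_j=-\log\Big\{\frac nm\big(X_{(j+1)m,n}-X_{jm,n}\big)\Big\},\qquad j=1,\dots,N,$$
and form the cosine coefficients
$$Y_k=\frac1N\sum_{j=1}^Ny_j\cos(2\pi ku_j),\qquad x_k=\frac1N\sum_{j=1}^N\log u_j\,\cos(2\pi ku_j).$$
For a weight function $R\ge0$ with compact support, define
$$\widehat\nu(R)=\frac{\sum_{k>p}R(k/p)Y_k}{\sum_{k>p}R(k/p)x_k}.\tag{3}$$
We shall see that $x_k\sim-1/(2k)$ in the range used. Thus (3) minimizes $\sum_{k>p}w_k(Y_k-\nu x_k)^2$ with $w_k=R(k/p)/|x_k|$. It is location and scale invariant.

We use the following conditions, in which $A\ge2$.

$(Q)$ $Q$ is continuously differentiable on $(0,3/4]$ with $Q'=1/fQ$, and (1) holds there with $\nu>0$ and $\ell$ continuous on $[0,3/4]$.

$(R_A)$ $R:(0,\infty)\to[0,A]$ is absolutely continuous and vanishes outside $[1,A]$, the total variation of $R'$ is at most $A$, and $\int R(t)\,dt/t=1$.

Let $E_k$ be the error of best uniform approximation of $\ell$ on $[0,1/2]$ by linear combinations of $\cos(2\pi iu)$, $0\le i\le k$. Then $E_k\to0$ and $E_k\le2\sum_{i>k}|\theta_i|$. Put
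$$\bar E_p=p^{-1}\sum_{k=0}^pE_k,\qquad \delta=p^{-1}+m^{-1/2}.$$
The sequences $p=p_n$ and $A=A_n$ are subject to two conditions.

$(P_1)$ $p\to\infty$, $p/n\to0$ and $A^3\delta\to0$.

$(P_2)$ $A\bar E_p\to0$ and $A\sqrt{n/p}\,E_p\to0$.

For fixed $A$ these reduce to $p\to\infty$, $p/n\to0$ and $E_p=o(\sqrt{p/n})$. For every $F$ satisfying $(Q)$ they hold for some $p_n$ and some $A_n\to\infty$.

Let $\|\cdot\|$ be the norm of $L^2(0,\infty)$, let $Hg(t)=t^{-1}\int_0^tg$, and set
$$V_\nu(R)=4\|R-\nu HR\|^2,\qquad \rho_\nu=\max(\nu,1-\nu).$$
We write $\overset{\mathcal D}\longrightarrow$ for convergence in distribution. Unspecified limits are taken as $n\to\infty$.

**Theorem 1.** *Assume $(Q)$, $(P_1)$ and $(P_2)$, and let $R_n$ satisfy $(R_{A_n})$. Then $V_\nu(R_n)\ge4\rho_\nu^2$ and*
$$\sqrt{\frac n{p\,V_\nu(R_n)}}\,\big(\widehat\nu(R_n)-\nu\big)\overset{\mathcal D}\longrightarrow N(0,1).$$

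The bound $4\rho_\nu^2$ can be reached without knowing $\nu$. For $\rho>1/2$ and $M\ge2$ let
$$R_\rho(t)=\rho t^{-\rho}\mathbf 1_{\{t>1\}},\qquad \chi_M(t)=\max\big\{0,\min\big(1,\,M(t-1),\,2-t/M\big)\big\},$$
and let $R_{\rho,M}$ be the multiple of $R_\rho\chi_M$ with $\int R_{\rho,M}(t)\,dt/t=1$. With $\eta=(\log M)^{-1/2}$, define
$$\widetilde\nu=\widehat\nu(R_{1,2}),\qquad \widehat\rho=\frac12+\eta\Big(1+\Big\lceil\frac{|\widetilde\nu-1/2|}\eta\Big\rceil\Big),\qquad \widehat\nu^*=\widehat\nu(R_{\widehat\rho,M}).$$

**Theorem 2.** *Assume $(Q)$, let $M=M_n\to\infty$, and suppose that $(P_1)$ and $(P_2)$ hold with $A=M$. Then*
$$\sqrt{n/p}\,(\widehat\nu^*-\nu)\overset{\mathcal D}\longrightarrow N\big(0,\,4\max(\nu,1-\nu)^2\big).$$

Next we compare these estimators with all others. Fix $B>0$, a nondegenerate compact interval $J\subset(0,\infty)$ and a sequence $(\varepsilon_k)$. Let $\mathcal F$ consist of all $F$ that satisfy $(Q)$ with $\nu\in J$, $|\ell|\le B$ on $[0,3/4]$, and $E_k\le B\varepsilon_k$ for all $k\ge0$. Put
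$$\mathrm{Risk}_n=\inf_{\bar\nu}\sup_{F\in\mathcal F}\frac{\mathbb E_F(\bar\nu-\nu)^2}{\max(\nu,1-\nu)^2},$$
where the infimum is over all estimators based on $n$ observations.

**Theorem 3.** *Let $s,\kappa>0$.*

*(a) If $\varepsilon_k=\exp(-\kappa k^s)$, then*
$$\mathrm{Risk}_n\sim\frac4n\Big(\frac{\log n}{2\kappa}\Big)^{1/s}.$$
*This is attained by the projection of $\widehat\nu^*$ onto $J$, with $p=\lceil(\log n/(2\kappa))^{1/s}\rceil$ and $M=2+\log p$.*

*(b) If $\varepsilon_k=(k+1)^{-s}$, then $\mathrm{Risk}_n\asymp n^{-2s/(2s+1)}$. This rate is attained by the projection of $\widetilde\nu$ onto $J$, with $p=\lceil n^{1/(2s+1)}\rceil$.*

Since $J$ may be arbitrarily short, the factor $\max(\nu,1-\nu)^2$ in (a) is sharp near every $\nu>0$. The order $p$ depends on the class, and we do not study its choice from the data.

Finally we return to the setting of AL-Najafi and Viharos (2020). Fix $p\ge1$ and $0<a<b\le1/2$. Put
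$$z(u)=\big(\log u,\,1,\,2\cos2\pi u,\dots,2\cos2\pi pu\big)^\top,$$
and let $e_i$ denote the unit coordinate vectors. Their model satisfies $(Q)$ and the following condition.

$(Q')$ $\lambda$ is continuously differentiable on $(0,3/4)$, and $\lambda=\beta^\top z$ on $[a,b]$, where $\beta=(\nu,\theta_0,\dots,\theta_p)^\top$.

Call a bounded measurable function $G$ a *contrast* if it vanishes outside $[a,b]$ and $\int Gz=e_1$. With $U$ uniform on $(0,1)$, set
$$\psi_G(u)=G(u)-\int_u^1G\lambda',\qquad \Sigma(G)=\operatorname{Var}\psi_G(U).$$
Each of their WLS estimators has limiting variance $\Sigma(G)$ for a contrast $G$ determined by its weight function (see Section 3.2).

For any $\beta\in\mathbb R^{p+2}$, and with $\lambda=\beta^\top z$, let $\Phi:[0,1]\to\mathbb R^{p+3}$ be continuous, zero at $0$ and $1$, linear on $[0,a]$ and on $[b,1]$, and given on $[a,b]$ by
$$\Phi(u)=e^{\lambda(u)}\Big(\int_a^ue^{-\lambda}z^\top,\ e^{-\lambda(a)}\Big)^\top.$$
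Put $I_\beta=\int_0^1\Phi'\Phi'^\top$ and $\psi=e_1^\top I_\beta^{-1}\Phi'$, and let $\psi_+$ be the constant value of $\psi$ on $(b,1)$. Define
$$G_\beta(u)=\psi(u)-\psi_++e^{-\lambda(u)}\int_u^b(\psi-\psi_+)\lambda'e^{\lambda},\qquad a\le u\le b,$$
with derivatives at $a$ and $b$ taken from within $[a,b]$, and $G_\beta=0$ elsewhere. Let $\widetilde\beta$ be the ordinary least squares estimator in the regression of $y_j$ on $z(u_j)$, $u_j\in[a,b]$, and set
$$\widehat\nu^\circ=e_1^\top\widetilde\beta+\frac1{2N}\sum_{u_j\in[a,b]}G_{\widetilde\beta}(u_j)\big(y_j-\widetilde\beta^\top z(u_j)\big).$$

**Theorem 4.** *Assume $(Q)$ and $(Q')$. Then $I_\beta$ is invertible and*
$$\sqrt n(\widehat\nu^\circ-\nu)\overset{\mathcal D}\longrightarrow N(0,V^\circ),\qquad V^\circ=e_1^\top I_\beta^{-1}e_1.$$
*Moreover, $V^\circ\le\Sigma(G)$ for every contrast $G$, with equality only if $G=G_\beta$ almost everywhere.*

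The construction of $\widehat\nu^\circ$ combines the generalized least squares treatment of the quantile process in Parzen (1979) with Le Cam's one-step correction. Rounding a preliminary estimator, as in $\widehat\rho$, is also a device of Le Cam.

## 2. Relation to classical tail index estimation

The classical extreme value index is $\alpha=\nu-1$. It is usually estimated from $k$ extreme order statistics, as in Hill (1975). For smooth $\ell$ of the form (2), the difference $\ell(u)-\ell(0)$ is typically of order $u^2$. A second-order term of this size limits Hill's estimator to the rate $n^{-2/5}$ (Hall, 1982). Minimax bounds under second-order conditions were obtained by Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015). The nearly parametric rate in Theorem 3(a) is possible because smoothness is assumed up to the median.

The generalized Pareto maximum likelihood estimator has asymptotic variance $(1+\alpha)^2/k$ for $\alpha>-1/2$ (Smith, 1987). The variance $\alpha^2/k$ occurs for $\alpha<-1/2$ in Falk (1995). Both equal $\rho_\nu^2/k$. By Theorem 2, therefore, $\widehat\nu^*$ is as precise as these estimators would be with $n/(4p)$ extreme observations and no bias. Data-dependent weighting of log-spacings in the extreme part of the sample goes back to Drees (1995) and Segers (2005).

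## 3. Comparison of the estimators

### 3.1. Asymptotic variances for growing order

Lemma 2 below shows that
$$V_\nu(R_\rho)=4\rho_\nu^2+\frac{4(\rho-\rho_\nu)^2}{2\rho-1},\qquad\rho>1/2.\tag{4}$$
Equal weights $w_k$ correspond asymptotically to $\rho=1$. Under the conditions of Theorem 2, Theorem 1 shows that the tapered unweighted estimator $\widehat\nu(R_{1,M})$ has limiting variance
$$V_\nu(R_1)=4\{\nu^2+(1-\nu)^2\}.$$
Optimal weighting replaces the sum of the two squares by their maximum. The gain is strict for every $\nu\ne1$. It is a factor of two at $\nu=1/2$, and it tends to two as $\nu\to\infty$. Some values are listed in the Appendix.

### 3.2. Asymptotic variances for fixed order

The function $G_R$ of AL-Najafi and Viharos (2020) is a contrast by its construction. Write $G$ for it, and let $W^\circ$ be a Brownian bridge. The limit obtained in the proof of their Theorem 2 is
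$$\int_a^bG\,dW^\circ-\int_a^bG\lambda'W^\circ\,du=\int_0^1\psi_G\,dW^\circ.$$
Since $\int G=0$, its variance is
$$\Sigma(G)=\int G^2+\iint G(u)G(v)(u\wedge v-uv)\lambda'(u)\lambda'(v)\,du\,dv-2\int G\bar G\lambda',$$
where $\bar G(u)=\int_a^uG$.

Formula (6) in the arXiv version of that paper omits the last term, which need not vanish. For $\lambda(u)=\log u$ it equals $-\int\bar G^2/u^2\,du$ and cancels the second term. This agrees with the independence of exponential spacings. The comparison in Theorem 4 is with the full variance $\Sigma(G)$.

## 4. Proofs

Throughout, $F$ satisfies $(Q)$ with $\nu\in J$ and $|\ell|\le B$. For a single $F$ this is no restriction. The constants $C,c>0$ may change from line to line. They depend only on $J$ and $B$, and in the proof of Theorem 3 also on the parameters fixed there. For a random variable $Z$ we write $\|Z\|_k=(\mathbb E|Z|^k)^{1/k}$.

We may take $X_{k,n}=Q(U_{k,n})$ with $U_{k,n}=S_k/S_{n+1}$, where the $S_k$ are partial sums of independent standard exponential variables. Put
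$$\Gamma_j=(S_{(j+1)m}-S_{jm})/m,\qquad Z_j=\sqrt m(\Gamma_j-1),\qquad 0\le j\le N.$$
The $Z_j$ are independent and identically distributed, with mean $0$, variance $1$ and fourth moment at most $9$. Let $n_0=\#\{k:U_{k,n}\le1/2\}$ and
$$\Omega=\{U_{(N+1)m,n}\le3/4,\ n_0\ge n/4\}.$$
By Hoeffding's inequality, $\mathbb P(\Omega^c)\le Ce^{-cn}$.

**Lemma 1.** *Let $m\ge9$. There are random points $\xi_j\in[U_{jm,n},U_{(j+1)m,n}]$ such that, on $\Omega$,*
$$y_j=\zeta+\lambda(\xi_j)-m^{-1/2}Z_j+g_j,\tag{5}$$
$$\log\xi_j=\zeta'+\log u_j+\frac1{j\sqrt m}\sum_{i=1}^jZ_i+r_j.\tag{6}$$
*Here $\zeta$ and $\zeta'$ do not depend on $j$, the $g_j$ are centred, independent and identically distributed, and*
$$\|g_j\|_4\le C/m,\qquad\|r_j\|_4\le C/j,\qquad\|\xi_j-u_j\|_4\le C\big(\sqrt{u_j/n}+1/N\big).$$

**Proof.** Let $g(x)=x-1-\log x$, so that $0\le g(x)\le(x-1)^2/x$. For $k\ge9$,
$$\|g(S_k/k)\|_4\le\|S_k/k-1\|_{16}^2\,\|k/S_k\|_8\le C/k.$$
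On $\Omega$ the mean value theorem gives points $\xi_j$ with
$$X_{(j+1)m,n}-X_{jm,n}=e^{-\lambda(\xi_j)}m\Gamma_j/S_{n+1}.$$
Off $\Omega$ put $\xi_j=U_{jm,n}$. Then (5) holds with $g_j=g(\Gamma_j)-\mathbb Eg(\Gamma_j)$ and $\zeta=\log(S_{n+1}/n)+\mathbb Eg(\Gamma_1)$.

Identity (6) holds with $\zeta'=\log(2Nm/S_{n+1})$ and
$$r_j=\log\frac{\xi_j}{U_{jm,n}}+\log\frac j{j-1/2}+\frac{Z_0-Z_j}{j\sqrt m}-g\Big(\frac{S_{jm}}{jm}\Big).$$
The first term lies between $0$ and $m\Gamma_j/S_{jm}$. Hence each of the four terms has norm at most $C/j$.

The last bound follows from $\|U_{k,n}-k/(n+1)\|_4\le C\sqrt k/n$ for $k=jm$ and $k=(j+1)m$, since $|k/(n+1)-u_j|\le C/N$ for these $k$. $\square$

We next recall some facts about three operators on $L^2(0,\infty)$. By Hardy's inequality, $H$ and its adjoint $H^*g(t)=\int_t^\infty g(v)\,dv/v$ have norm $2$. The operators $H^*H$ and $H+H^*$ both have the kernel $1/\max(t,v)$, so they are equal (see Brown, Halmos and Shields, 1965). The cosine transform $\mathcal Cg(x)=\int_0^\infty g(t)\cos(tx)\,dt$ satisfies
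$$\|\mathcal Cg\|^2=\frac\pi2\|g\|^2,\qquad H\mathcal C=\mathcal CH^*,\qquad H^*\mathcal C=\mathcal CH.\tag{7}$$
The first identity is Plancherel's. For compactly supported $g$, both sides of the second equal $\int g(t)\sin(tx)/(tx)\,dt$, and it extends by continuity. The third follows because $\mathcal C^2$ is $\pi/2$ times the identity.

**Lemma 2.** *If $R\in L^2(0,\infty)$ is nonnegative, vanishes on $(0,1)$ and has $\int R(t)\,dt/t=1$, then $V_\nu(R)\ge4\rho_\nu^2$. Moreover, (4) holds.*

**Proof.** From $H^*H=H+H^*$ we get
$$V_\nu(R)=4\big\{\|R\|^2+\nu(\nu-1)\|HR\|^2\big\}.\tag{8}$$
This is unchanged when $\nu$ is replaced by $1-\nu$, so $V_\nu(R)=4\|R-(1-\rho_\nu)HR\|^2$. By Fubini's theorem $\int_1^\infty HR(t)\,dt/t=1$. Therefore
$$\int_1^\infty\{R-(1-\rho_\nu)HR\}(t)\,\frac{dt}t=\rho_\nu,$$
and the Cauchy–Schwarz inequality gives the lower bound.

We have $\|R_\rho\|^2=\rho^2/(2\rho-1)$, and $H^*R_\rho=R_\rho/\rho$ on $(1,\infty)$. Thus $\|HR_\rho\|^2=2\langle R_\rho,H^*R_\rho\rangle=2\rho/(2\rho-1)$. Substituting in (8) and using $\nu(\nu-1)=\rho_\nu(\rho_\nu-1)$ gives (4). $\square$

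The main step is the following linear approximation, which is uniform in $F$ and $R$.

**Lemma 3.** *Suppose that $A^3\delta\le c$, where $c$ is small enough. For $R$ satisfying $(R_A)$ there are nonrandom numbers $b_j(R)$, linear in $R$, such that $\Lambda(R)=\sum_{j=1}^Nb_j(R)Z_j$ satisfies*
$$\Big\|\big\{\sqrt{n/p}\,(\widehat\nu(R)-\nu)-\Lambda(R)\big\}\mathbf 1_\Omega\Big\|_4\le C\big(A^3\delta+A\bar E_p+A\sqrt{n/p}\,E_p\big),\tag{9}$$
$$\big|\,\|\Lambda(R)\|_2-V_\nu(R)^{1/2}\big|+\max_j|b_j(R)|\le CA^3\delta.\tag{10}$$

**Proof.** The assumption makes $p$ and $m$ large. We have $n/p\asymp m^4$ and $N/p\asymp m^3$, and in particular $Ap<N$.

*Step 1: the coefficients.* Let $K=\mathcal CR$. We have $\int R\le A$ and $\|R\|\le A$. Two integrations by parts and Plancherel's identity give
$$|K(x)|\le A\min(1,x^{-2}),\qquad\|K'\|\le CA^2.$$
Put $P(u)=\sum_{k>p}R(k/p)\cos(2\pi ku)$. By Poisson summation, $P(u)=p\sum_{l\in\mathbb Z}K(2\pi p(u+l))$. Hence
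$$|P(u)-pK(2\pi pu)|\le CA/p,\qquad0\le u\le1/2.\tag{11}$$
The numbers $c_j=-2P(u_j)/N$ therefore satisfy $|c_j|\le CA(p/N)(1+pu_j)^{-2}$. It follows that
$$\begin{gathered}\sum|c_j|\le CA,\qquad\sum|c_j|\sqrt{u_j}\le CAp^{-1/2},\\ \sum c_j^2\le CA^2m^{-3},\qquad\sum|c_j|/j\le CAm^{-3}\log m.\end{gathered}\tag{12}$$
In this notation $\widehat\nu(R)=\Delta^{-1}\sum c_jy_j$, where
$$\Delta=\sum c_j\log u_j=-2\sum_{k>p}R(k/p)x_k.$$

*Step 2: the denominator.* Let $p<k\le Ap$ and $\vartheta=\pi k/N$. Summation by parts gives
$$-2N\sin(\vartheta/2)\,x_k=\sum_{i=1}^{N-1}\log\frac{2i+1}{2i-1}\,\sin(i\vartheta).$$
The logarithm is $1/i+O(i^{-3})$. Also $\sum_{i\ge1}\sin(i\vartheta)/i=(\pi-\vartheta)/2$, and the part of this series with $i\ge N$ is $O(1/k)$. So the right side is $\pi/2+O(\vartheta+1/k)$, and $-2kx_k=1+O(A\delta)$.

The total variation of $R(t)/t$ is at most $A^2$, so $\sum_kR(k/p)/k=1+O(A^2/p)$. Consequently
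$$|\Delta-1|\le CA^2\delta.\tag{13}$$

*Step 3: the linear term.* Define
$$b_i(R)=-\sqrt{\frac n{pm}}\Big(c_i-\nu\sum_{j=i}^N\frac{c_j}j\Big).$$
By Step 1, $\max_i|b_i(R)|\le CAm^{-3/2}\log m$.

Let $h=\pi p/N$. On the cell $((i-1)h,ih]$, $1\le i\le N$, put
$$K_n=\frac{P(u_i)}p,\qquad \widetilde K_n=\sum_{j=i}^N\frac{P(u_j)}{pj},$$
and let both functions vanish beyond $Nh=\pi p$. The midpoint of the $i$th cell is $2\pi pu_i$. Thus (11) and the bounds on $K$ give
$$\|K_n-K\|\le h\|K'\|+CAp^{-3/2}\le CA^2\delta.$$
Since $\log(j/(j-1))=1/j+O(j^{-2})$ for $j\ge2$, on the $i$th cell we have
$$|\widetilde K_n(x)-H^*K_n(x)|\le CA\{1/i+\log(ih/x)\}.$$
Hence $\|\widetilde K_n-H^*K_n\|\le CA\sqrt h$. By Hardy's inequality, $K_n-\nu\widetilde K_n$ is within $CA^2\delta$ of $K-\nu H^*K$ in norm. Now
$$\|\Lambda(R)\|_2^2=\frac{4n}{\pi mN}\|K_n-\nu\widetilde K_n\|^2,\qquad\frac{4n}{\pi mN}=\frac8\pi+O(1/N),$$
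and $(8/\pi)\|K-\nu H^*K\|^2=V_\nu(R)\le CA^2$ by (7). This proves (10). It also shows that $\|\Lambda(R)\|_4\le C\|\Lambda(R)\|_2\le CA$.

*Step 4: the remainder.* Let $T_k$ be a best approximating cosine polynomial of degree at most $k$ for $\ell$, and write $T=T_p$. Then $|T|\le2B$ on the whole line. By Bernstein's inequality,
$$|(T_k-T_{\lfloor k/2\rfloor})'|\le4\pi kE_{\lfloor k/2\rfloor}.$$
Sum this over $k=p,\lfloor p/2\rfloor,\dots,1$. Since $E_k$ is nonincreasing, we get $|T'|\le Cp\bar E_p$.

The vectors $(\cos2\pi ku_j)_{j\le N}$, $0\le k<N$, are orthogonal. Hence $\sum c_j=\sum c_jT(u_j)=0$. By Lemma 1, on $\Omega$,
$$\begin{aligned}\Delta(\widehat\nu(R)-\nu)={}&\sqrt{p/n}\,\Lambda(R)+\sum c_jg_j+\nu\sum c_jr_j\\&+\sum c_j\{T(\xi_j)-T(u_j)\}+\sum c_j(\ell-T)(\xi_j).\end{aligned}$$
We bound the $\|\cdot\|_4$ norms of the four sums on $\Omega$, using (12) and Lemma 1.

By independence, the first has norm at most $CAm^{-5/2}$. The second has norm at most $CAm^{-3}\log m$. Both bounds are at most $CA\delta\sqrt{p/n}$. The third has norm at most
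$$CAp\bar E_p\{(pn)^{-1/2}+1/N\}\le CA\bar E_p\sqrt{p/n}.$$

In the fourth sum, the terms with $\xi_j\le1/2$ contribute at most $CAE_p$. If $\xi_j>1/2$, then $(j+1)m>n_0$. There are at most $2+|n_0-n/2|/m$ such indices, and this count has norm at most $C\sqrt n/m$. On $\Omega$ each of them has $u_j\ge1/5$, and so $|c_j|\le CA/(Np)$. Since $|\ell-T|\le3B$ on $[0,3/4]$, their contribution has norm at most $CA/(p\sqrt n)$.

Dividing by $\Delta$ and using (13) and $\|\Lambda(R)\|_4\le CA$ gives (9). $\square$

**Proof of Theorem 1.** By Lemma 2, $V_\nu(R_n)\ge4\rho_\nu^2\ge1$. By (10), the variance of $\Lambda(R_n)/V_\nu(R_n)^{1/2}$ tends to $1$ and its largest coefficient tends to $0$. Lyapunov's theorem shows that it converges in distribution to $N(0,1)$. The assertion follows from (9) and $\mathbb P(\Omega)\to1$. $\square$

**Proof of Theorem 2.** Let $\Omega'=\Omega\cap\{|\widetilde\nu-\nu|<\eta/2\}$. Lemma 3 gives $\|(\widetilde\nu-\nu)\mathbf 1_\Omega\|_4\le C\sqrt{p/n}$. By Markov's inequality and $(P_1)$,
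$$\mathbb P(\Omega'^c)\le Ce^{-cn}+C(p/n)^2\log^2M=o(p/n).\tag{14}$$
On $\Omega'$ the variable $\widehat\rho$ takes at most two values $\rho^{(1)},\rho^{(2)}$. These are nonrandom, and they satisfy $\rho^{(i)}\ge1/2+\eta$ and $|\rho^{(i)}-\rho_\nu|\le3\eta$.

For either value $\rho$, formula (4) gives $0\le V_\nu(R_\rho)-4\rho_\nu^2\le18\eta$. Moreover,
$$\|R_\rho-R_\rho\chi_M\|^2\le\rho^2\Big(\frac1M+\frac{M^{-2\eta}}{2\eta}\Big)\to0.$$
By the Cauchy–Schwarz inequality, the normalizing factor in $R_{\rho,M}$ then tends to $1$. Since $V_\nu^{1/2}$ is a seminorm bounded by $C\|\cdot\|$, the functions $R^{(i)}=R_{\rho^{(i)},M}$ satisfy $V_\nu(R^{(i)})\to4\rho_\nu^2$.

Both $R^{(i)}$ satisfy $(R_{CM})$, and so does their average $\bar R$. By linearity and the parallelogram law,
$$\|\Lambda(R^{(1)})-\Lambda(R^{(2)})\|_2^2=2\|\Lambda(R^{(1)})\|_2^2+2\|\Lambda(R^{(2)})\|_2^2-4\|\Lambda(\bar R)\|_2^2.$$
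This tends to $0$ by (10), because $V_\nu(\bar R)\ge4\rho_\nu^2$. Applying (9) to both $R^{(i)}$, we obtain
$$\Big\|\big\{\sqrt{n/p}\,(\widehat\nu^*-\nu)-\Lambda(R^{(1)})\big\}\mathbf 1_{\Omega'}\Big\|_2\to0,\qquad\|\Lambda(R^{(1)})\|_2^2\to4\rho_\nu^2.\tag{15}$$
As in the proof of Theorem 1, $\Lambda(R^{(1)})$ is asymptotically normal. Together with (14), this proves the theorem. $\square$

**Proof of Theorem 3.**

*Upper bounds.* In case (a), $E_p\le Bn^{-1/2}$ and $\bar E_p\le C/p$. So $(P_1)$ and $(P_2)$ hold with $A=M$ uniformly on $\mathcal F$, and hence so do (14) and (15). Projection onto $J$ does not increase the error, and it keeps the error bounded off $\Omega'$. The mean square error is therefore at most $(4\rho_\nu^2+o(1))p/n$, uniformly on $\mathcal F$.

In case (b), the right side of (9) is bounded for $R=R_{1,2}$. The mean square error is thus at most $Cp/n+Ce^{-cn}$.

*The perturbation.* For the lower bounds, fix $\nu$ in the interior of $J$ with $\nu\notin\{1/2,1\}$, and put $\tau=(1-\rho_\nu)/\rho_\nu$. Let $p\to\infty$ and $d=d_n>0$ satisfy $d\log p\to0$. These sequences will be chosen at the end.

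On $(0,1/2]$ we have $\log u=\mu_0-\sum_{k\ge1}\mu_k\cos(2\pi ku)$, where
$$\mu_k=\frac2{\pi k}\int_0^{\pi k}\frac{\sin v}v\,dv=\frac1k+O(k^{-2}),\qquad k\ge1.$$
On this interval define
$$D_p(u)=-\sum_{k>p}\mu_k\cos(2\pi ku)+\frac\tau p\sum_{k=1}^p\cos(2\pi ku)=\log u+\Theta_p(u),$$
where $\Theta_p(u)=-\mu_0+\sum_{k=1}^p(\mu_k+\tau/p)\cos(2\pi ku)$.

Partial sums of $\cos(2\pi ku)$ and of $\sin(2\pi ku)$ are $O(1/u)$. Summation by parts therefore gives $|\sum_{k>l}\cos(2\pi ku)/k|\le C/(lu)$ and $|\Theta_p'(u)|\le C/u+C\log p$. When $pu<1$, split the series for $D_p$ at $k=\lceil1/u\rceil$. With $\phi(x)=\log(1+1/x)$ we obtain
$$|D_p(u)|\le C\phi(pu),\qquad|uD_p'(u)|\le C\log p.\tag{16}$$
Riemann approximation and the same tail bound show that, for every $x>0$,
$$D_p\Big(\frac x{2\pi p}\Big)\to D(x):=-\int_x^\infty\frac{\cos v}v\,dv+\tau\frac{\sin x}x.\tag{17}$$

Put $D_p(u)=D_p(1/2)$ for $u>1/2$. For $|t|\le d$ and large $n$, define a distribution $F_t$ by
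$$\lambda_t(u)=\nu\log u+\log\min\{1,4(1-u)\}+tD_p(u),\qquad Q_t(u)=\int_{u_*}^ue^{-\lambda_t}.$$
Here $u_*=0$ if $\nu<1/2$ and $u_*=1/2$ if $\nu>1/2$. Thus we fix the left endpoint in the first case and the median in the second.

The distribution $F_t$ satisfies $(Q)$ with tail index $\nu+t$. Its function $\ell$ equals $t\Theta_p$ on $[0,1/2]$ and is bounded by $Cd\log p$ on $[0,3/4]$. Its approximation errors satisfy
$$E_k\le Cd\log\frac{ep}{k+1}\quad(k<p),\qquad E_k=0\quad(k\ge p).\tag{18}$$

*The Fisher information.* Differentiating $Q_t(F_t(x))=x$ in $t$ gives $\partial_tF_t(x)=w_t(F_t(x))$, where
$$w_t(u)=e^{\lambda_t(u)}\int_{u_*}^uD_pe^{-\lambda_t}.$$
Since $\log f_t(x)=\lambda_t(F_t(x))$, the score at $x=Q_t(u)$ is
$$D_p(u)+\lambda_t'(u)w_t(u)=w_t'(u).$$
The Fisher information is $I(t)=\int_0^1(w_t')^2$. We claim that
$$pI(t)\to\frac1{4\rho_\nu^2}\quad\text{uniformly in }|t|\le d.\tag{19}$$

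By (16), $u\lambda_t'(u)\to\nu$ uniformly in $u<1/2$ and $|t|\le d$. For $u\le1/2$,
$$\frac{w_t(u)}u=\int_{u_*/u}^1D_p(uy)\,e^{\lambda_t(u)-\lambda_t(uy)}\,dy.$$
Let $\nu'=(\nu+1/2)/2$. Let $\mathcal Y=(0,1)$ if $\nu<1/2$ and $\mathcal Y=(1,\infty)$ otherwise. On the range of integration the exponential factor tends to $y^{-\nu}$, and for large $n$ it is at most $y^{-\nu'}$. Hence, for $0<x<\pi p$,
$$\Big|w_t'\Big(\frac x{2\pi p}\Big)\Big|\le C\phi(x)+C\int_{\mathcal Y}\phi(xy)y^{-\nu'}dy.\tag{20}$$
The right side is finite for every $x>0$. It lies in $L^2(0,\infty)$ by Minkowski's inequality, because $\phi\in L^2$ and $\int_{\mathcal Y}y^{-\nu'-1/2}dy<\infty$. By (17) and dominated convergence, first in $y$ and then in $x$, along any sequence $|t_n|\le d$ we have
$$2\pi p\int_0^{1/2}(w_{t_n}')^2\to\|w'\|^2,\qquad w(x)=x^\nu\int_{x_*}^xv^{-\nu}D(v)\,dv.$$
Here $x_*=0$ if $\nu<1/2$ and $x_*=\infty$ otherwise.

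On $(1/2,1)$,
$$w_t(u)=w_t(1/2)\,e^{\lambda_0(u)-\lambda_0(1/2)}+D_p(1/2)\,e^{\lambda_0(u)}\int_{1/2}^ue^{-\lambda_0}.$$
The two functions of $u$ on the right do not depend on $n$ or $t$, and their derivatives are $O(1+|\log(1-u)|)$. We have $D_p(1/2)=O(1/p)$. If $\nu>1/2$, then $w_t(1/2)=0$. If $\nu<1/2$, then
$$|w_t(1/2)|\le C\int_0^1\phi(py)y^{-\nu'}dy\le Cp^{\nu'-1}=o(p^{-1/2}).$$
So the interval $(1/2,1)$ contributes $o(1/p)$ to $I(t)$.

It remains to compute $\|w'\|$. Both $w'$ and $w(x)/x$ are in $L^2$, so $w(0+)=0$ and $w'-\nu Hw'=D$. This equation has only one solution in $L^2$, since the homogeneous solutions are the multiples of $x^{\nu-1}$. Set $\gamma=\max(2\nu-1,0)/\nu$ and
$$\sigma(\omega)=\frac{\omega^{-1}-\gamma\omega^{-\nu}}{1-\nu}\,\mathbf 1_{\{\omega>1\}}.$$
Direct integration shows that $\sigma-\nu H^*\sigma$ equals $1/\omega$ on $(1,\infty)$ and equals $-(\nu-\gamma)/(1-\nu)=-\tau$ on $(0,1)$. Its cosine transform is thus $-D$, and (7) yields $w'=-\mathcal C\sigma$.

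If $\nu<1/2$, then $\|\sigma\|^2=(1-\nu)^{-2}$. If $\nu>1/2$, then
$$\|\sigma\|^2=\frac{1-(2\nu-1)/\nu^2}{(1-\nu)^2}=\frac1{\nu^2}.$$
In both cases $\|w'\|^2=\pi/(2\rho_\nu^2)$, which proves (19).

*Lower bounds.* We use the van Trees inequality with the prior density $d^{-1}\cos^2(\pi t/(2d))$ (Gill and Levit, 1995; see also Gassiat and Stoltz, 2024, Section 2.2). It gives the following statement. If $t\mapsto f_t(x)$ is absolutely continuous for every $x$ and $I$ is bounded, then every estimator $\bar\nu$ based on $n$ observations satisfies
$$\sup_{|t|\le d}\mathbb E_{F_t}(\bar\nu-\nu-t)^2\ge\Big\{n\sup_{|t|\le d}I(t)+\frac{\pi^2}{d^2}\Big\}^{-1}.\tag{21}$$

To check absolute continuity, fix a large $n$. The function $t\mapsto f_t(x)$ is continuous, because the density vanishes at a finite left endpoint and the right endpoint is infinite. Where it is positive, it is locally Lipschitz with derivative $e^{\lambda_t(u)}w_t'(u)$ almost everywhere, $u=F_t(x)$. As $u\to0$ we have $e^{\lambda_t(u)}=O(u^{\nu-d})$. By (20), $w_t'(u)$ is $O(|\log u|)$ if $\nu<1/2$ and $O(u^{-1/2})$ if $\nu>1/2$. As $u\to1$ the derivative is $O((1-u)|\log(1-u)|)$. So the derivative is bounded, and $t\mapsto f_t(x)$ is Lipschitz.

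In case (a), fix $0<\epsilon<1$ and take
$$p=\big\lfloor(1-\epsilon)(\log n/(2\kappa))^{1/s}\big\rfloor,\qquad d=\sqrt{p/n}\,\log n.$$
For $k<p$ we have $\varepsilon_k\ge n^{-(1-\epsilon)^s/2}$. By (18), $F_t\in\mathcal F$ for all $|t|\le d$ when $n$ is large. Since $d^{-2}=o(n/p)$ and $\rho_{\nu+t}\to\rho_\nu$, relations (19) and (21) give $\mathrm{Risk}_n\ge(4+o(1))p/n$. Now let $\epsilon\to0$.

In case (b), take $p=\lceil n^{1/(2s+1)}\rceil$ and $d=cp^{-s}$. We have $\log(ex)\le Cx^s$ for $x\ge1$. So (18) shows that $F_t\in\mathcal F$ if $c$ is small and $n$ is large. Both terms in the braces in (21) are $O(n^{2s/(2s+1)})$, which gives the lower bound. $\square$

**Proof of Theorem 4.** The coordinates of $z$ are linearly independent on $[a,b]$. Indeed, a linear relation would extend analytically to $(0,\infty)$, where $\log u$ is unbounded and the cosines are bounded and independent. Dividing $\Phi$ by $e^\lambda$ and differentiating, we see that its coordinates are independent too. Hence $I_\beta$ is positive definite for every $\beta$, and $G_\beta(u)$ is smooth on $\mathbb R^{p+2}\times[a,b]$.

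For any bounded measurable $G$ vanishing outside $[a,b]$, Fubini's theorem gives
$$\int_0^1\psi_G\Phi'=\int_a^bG(\Phi'-\lambda'\Phi)=\Big(\int Gz^\top,\ 0\Big)^\top.\tag{22}$$
By construction, $\int\Phi'=0$, $\int\psi\Phi'=e_1$ and $\operatorname{Var}\psi(U)=V^\circ$.

The function $G_\beta$ is the unique solution of the Volterra equation
$$G(u)-\int_u^bG\lambda'=\psi(u)-\psi_+,\qquad a\le u\le b.$$
Thus $\psi_{G_\beta}-(\psi-\psi_+)$ vanishes on $(a,1)$ and is constant on $(0,a)$. By (22), it is orthogonal to the last coordinate of $\Phi'$, whose integral over $(0,a)$ is $1$. So the constant is zero. It follows from (22) that $G_\beta$ is a contrast, and $\Sigma(G_\beta)=V^\circ$.

For any contrast $G$, (22) gives $\operatorname{Cov}(\psi_G(U),\psi(U))=V^\circ$. Therefore
$$\Sigma(G)=V^\circ+\operatorname{Var}(\psi_G-\psi_{G_\beta})(U).$$
The difference $\psi_G-\psi_{G_\beta}$ vanishes on $(b,1)$. If its variance is zero, it vanishes almost everywhere, and then $G=G_\beta$ by uniqueness.

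We turn to the limit law. Now $m\asymp n^{1/4}$ and $N\asymp n^{3/4}$. By (5), on $\Omega$ and for $u_j\in[a,b]$, we have $y_j=\beta_n^\top z(u_j)+\epsilon_j$, where
$$\beta_n=\beta+\zeta e_2,\qquad\epsilon_j=\lambda(\xi_j)-\lambda(u_j)-m^{-1/2}Z_j+g_j,$$
and $\zeta=o_P(1)$. Put
$$\Xi_n(u)=\frac{\sqrt n}{2N}\sum_{a\le u_j\le u}\epsilon_j,\qquad W_n(u)=\frac{S_{\lfloor nu\rfloor}-nu}{\sqrt n}.$$

By Donsker's theorem, $W_n$ converges weakly to a Brownian motion $W$. Since $m=o(\sqrt n)$ and $1/N=o(n^{-1/2})$, we have, uniformly in $j$,
$$\sqrt n(\xi_j-u_j)=W_n(u_j)-u_jW_n(1)+o_P(1).$$
The $Z_j$ contribute $W_n(a)-W_n(u)+o_P(1)$ to $\Xi_n(u)$, uniformly in $u$. By Kolmogorov's inequality, the $g_j$ contribute $O_P(m^{-1/2})$ uniformly. With $W^\circ(u)=W(u)-uW(1)$, the process $\Xi_n$ therefore converges weakly, in the uniform norm on $[a,b]$, to
$$\Xi(u)=\int_a^u\lambda'W^\circ-W(u)+W(a).$$

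Summation by parts now gives $\widetilde\beta-\beta_n=O_P(n^{-1/2})$. In particular, $G_{\widetilde\beta}\to G_\beta$ in probability in $C^1[a,b]$. By the definition of the estimator,
$$\sqrt n(\widehat\nu^\circ-\nu)=\Big\{e_1-\frac1{2N}\sum G_{\widetilde\beta}(u_j)z(u_j)\Big\}^\top\sqrt n(\widetilde\beta-\beta_n)+\int_{[a,b]}G_{\widetilde\beta}\,d\Xi_n.$$
The expression in braces is $O_P(1/N)$, because $G_{\widetilde\beta}$ is a contrast. After an integration by parts, the last term is seen to converge in distribution to $\int G_\beta\,d\Xi$. Since $\int G_\beta=0$, this limit equals $-\int_0^1\psi_{G_\beta}\,dW^\circ$, which has the law $N(0,V^\circ)$. $\square$

## Appendix

**Table 1.** Limiting variances under the normalization $\sqrt{n/p}$, from the formulas of Section 3.1.

| $\nu$ | 0.5 | 1 | 1.2 | 1.8 | 2.25 |
|---|---|---|---|---|---|
| tapered unweighted, $\widehat\nu(R_{1,M})$ | 2 | 4 | 5.92 | 15.52 | 26.5 |
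| optimally weighted, $\widehat\nu^*$ | 1 | 4 | 5.76 | 12.96 | 20.25 |
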